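\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\mathbf{K3}}
\newcommand{\Kft}{\mathbf{K4.3}}
\newcommand{\Sft}{\mathbf{S4.3}}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\Kp}{\mathbf{K4}^-}
\newcommand{\Dh}{\Diamond_0}
\newcommand{\Dv}{\Diamond_1}
\newcommand{\Bh}{\Box_0}
\newcommand{\Bv}{\Box_1}
\newcommand{\Dt}{\blacklozenge}
\newcommand{\F}{\mathfrak F}
\newcommand{\lcom}{\textup{(lcom)}}
\newcommand{\rcom}{\textup{(rcom)}}
\newcommand{\conf}{\textup{(conf)}}

\title{Short Proofs of Kurucz's Theorems on Bimodal Logics\\
without the Finite Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurucz proved that an extension of the commutator $[\Kt,\K]$ lacks the finite model property if it is valid in
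the product of $(\omega+1,>)$ with a countably infinite one-step rooted frame. We give a short proof, using
a simpler formula and a single induction on the height of a point. We also give short, direct proofs of her two
companion theorems. The first covers logics such as $\Sft\times\Sfive$, and we obtain it without transferring the
frame conditions to a derived relation. The second covers logics such as the left commutator of $\Kt$ and
$\Diff$. There we use one variable instead of two, and replace both inductions by an injection that is not onto.
\end{abstract}

\section{Introduction}\label{intro}

A normal modal logic $L$ has the \emph{finite model property} (\emph{fmp}) if each formula outside $L$ is refuted in
some finite frame for $L$. Asking for a finite model of $L$ instead gives the same notion \cite{Segerberg}.
For one modality, linearity tends to bring this property with it: every normal extension of $\Sft$ has the fmp
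\cite{Bull}. The form of linearity involved is \emph{weak connectedness}, which says that of any two distinct
successors of a point, one is a successor of the other.

We consider two modalities whose relations $R_0$ and $R_1$ satisfy some or all of the following conditions, called
\emph{left commutativity}, \emph{right commutativity} and \emph{confluence}:
\begin{center}
\begin{tabular}{ll}
\lcom & if $xR_0yR_1z$, then $xR_1uR_0z$ for some $u$;\\
\rcom & if $xR_1yR_0z$, then $xR_0uR_1z$ for some $u$;\\
\conf & if $xR_1y$ and $xR_0z$, then $yR_0u$ and $zR_1u$ for some $u$.
\end{tabular}
\end{center}
All three hold in the frames for a commutator $[L_0,L_1]$ or a product logic $L_0\times L_1$.
The following results form the background to this note.

(I) The commutators $[L,\K]$ and $[L,\Sfive]$ have the fmp for every finitely Horn axiomatisable $L$
\cite{GS,Shehtman}. Outside the Horn case, Bezhanishvili and Khan \cite{BK} have established the fmp for
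$\mathbf{GL}\times\Sfive$ and $\mathbf{Grz}\times\Sfive$.

(II) Gabelaia, Kurucz, Wolter and Zakharyaschev \cite{GKWZ} showed that the fmp fails for products and commutators of
two transitive logics such as $\mathbf{K4}$, $\mathbf{S4}$ or $\Kft$. Reynolds \cite{Reynolds} showed that it fails
for the product of $\Sfive$ with the tense version of $\Kft$.

(III) Kurucz \cite{Kurucz} proved three general theorems showing that a single weakly connected component can
destroy the fmp. They apply, for example, to $[\Kt,\K]$, to $\Sft\times\Sfive$, and to certain logics whose only
interaction is \lcom.

\medskip
We reprove all three theorems of (III) at full strength. The proofs in \cite{Kurucz} are the only earlier ones
known to us, and we keep their geometric idea: climb a staircase, using weak connectedness to find each next step.
The simplification is that the staircase need not be constructed. We mark the two ends of a step by formulas
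chosen so that \emph{any} two marked points with a common $R_0$-predecessor form a step. Nothing then has to be
remembered about how a point was reached, and each proof comes down to examining one step.

Two further ingredients are borrowed. Ranks in one dimension that are preserved along the other appear in
\cite{GKWZ}, and are implicit in \cite{Kurucz}. Using an alternating variable to make discrete moves in a reflexive or
dense order is the `tick trick' of \cite{Spaan,GKWZ}, also used in \cite{Kurucz}.

Section~\ref{defs} fixes notation, Section~\ref{results} states the theorems, and Section~\ref{proofs} proves them.
Section~\ref{disc} compares the proofs with the original ones and records two questions.

\section{Bimodal logics, products and heights}\label{defs}

All logics are normal. Bimodal formulas are interpreted in \emph{2-frames} $(W,R_0,R_1)$, with $\Diamond_i$ and $\Box_i$
referring to $R_i$. We write $x\models\chi$ for truth in the model under discussion, and $\Bv^+\chi$ for
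$\chi\land\Bv\chi$.

A relation $R$ is \emph{pseudo-transitive} if $xRyRz$ implies $x=z$ or $xRz$. We write $\K$, $\Kt$, $\Kft$ and $\Kp$
for the logics of all frames, of weakly connected frames, of transitive weakly connected frames, and of
pseudo-transitive frames, respectively. The logic of the frames $(W,\ne)$ is $\Diff$.
The \emph{commutator} $[L_0,L_1]$ is the least bimodal logic containing $L_0$ for $\Bh$, $L_1$ for $\Bv$, and
\[
\Bv\Bh p\to\Bh\Bv p,\qquad \Bh\Bv p\to\Bv\Bh p,\qquad \Dh\Bv p\to\Bv\Dh p.
\]
Keeping only the first of these three gives the \emph{left commutator} $[L_0,L_1]^{\mathit{lcom}}$.
By standard correspondence theory (see \cite{CZ,book}), the three formulas define \lcom, \rcom\ and \conf, while
\[
\Box(p\land\Box p\to q)\lor\Box(q\land\Box q\to p),\qquad \Box p\to\Box\Box p,\qquad p\land\Box p\to\Box\Box p
\]
define weak connectedness, transitivity and pseudo-transitivity. So every frame for one of the above logics has
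the corresponding properties.

The \emph{product} $\F_0\times\F_1$ of frames $\F_i=(W_i,R_i)$ is the 2-frame on $W_0\times W_1$ whose $i$th relation
moves coordinate $i$ along $R_i$ and fixes the other coordinate. For Kripke complete $L_0$ and $L_1$, the logic of all
products of a frame for $L_0$ with a frame for $L_1$ is denoted by $L_0\times L_1$. It contains $[L_0,L_1]$.

For a binary relation $S$, let $S(x)=\{w:xSw\}$. The \emph{$S$-height} $h(x)\in\omega\cup\{\infty\}$ of $x$ is the
supremum of the lengths $n$ of paths $x=x_0Sx_1S\dots Sx_n$, where points may repeat. Thus, with
$\sup\emptyset=0$ and $\infty+1=\infty$,
\begin{equation}\label{height}
h(x)=\sup\{h(w)+1: w\in S(x)\}.
\end{equation}

\section{Results}\label{results}

Call a frame \emph{infinitely branching} if at least one of its points has infinitely many successors.
Theorems~\ref{t1}--\ref{t3} below are Theorems 1--3 of \cite{Kurucz}, with one hypothesis slightly relaxed. In the first two,
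Kurucz takes the second factor to be countably infinite and \emph{one-step rooted}, meaning that some point has all
the other points as successors. Every such frame is infinitely branching.

\begin{theorem}\label{t1}
A bimodal logic $L$ lacks the fmp whenever
\begin{itemize}
\item $L$ contains $[\Kt,\K]$, and
\item $L$ is valid in $(\omega+1,>)\times\F_1$ for some infinitely branching $\F_1$.
\end{itemize}
\end{theorem}

When the first component is transitive, the first factor may also be reflexive or dense. An
\emph{$(\omega+1,>)$-type chain} in a frame $(W,R)$ is a family of distinct points $x_n$ $(n\le\omega)$ such that,
whenever $n\neq m$, we have $x_nRx_m$ exactly if $n>m$.

\begin{theorem}\label{t2}
A bimodal logic $L$ lacks the fmp whenever
\begin{itemize}
\item $L$ contains $[\Kft,\K]$, and
\item $L$ is valid in $\F_0\times\F_1$ for some $\F_0$ containing an $(\omega+1,>)$-type chain and some infinitely
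branching $\F_1$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $L_0$ be $\Kt$, or a Kripke complete extension of $\Kft$ with a frame containing an $(\omega+1,>)$-type chain.
Let $L_1$ be a Kripke complete logic with an infinitely branching frame. Then the fmp fails for every $L$ with
$[L_0,L_1]\subseteq L\subseteq L_0\times L_1$.
\end{corollary}

For instance, $L_0$ can be $\Kft$, $\Sft$ or the logic of $(\mathbb Q,<)$, and $L_1$ can be $\K$, $\Sfive$ or $\Diff$.
The third theorem assumes only one of the interaction conditions.

\begin{theorem}\label{t3}
A bimodal logic $L$ lacks the fmp whenever
\begin{itemize}
\item $L$ contains $[\Kt,\Kp]^{\mathit{lcom}}$, and
\item $L$ is valid in $(\omega+1,>)\times(\omega,\ne)$.
\end{itemize}
\end{theorem}

\begin{corollary}
The fmp fails for $[\Kt,\Kp]^{\mathit{lcom}}$ and for $[\Kt,\Diff]^{\mathit{lcom}}$.
\end{corollary}

\section{Proofs}\label{proofs}

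For each theorem we give a formula that is satisfiable in the stated product, but in no finite frame for $L$.
Its negation then witnesses the failure of the fmp. Theorems~\ref{t1} and~\ref{t3} use the same two markers,
\[
\alpha=p\land\neg\Dh p,\qquad\qquad \beta=p\land\Dh p\land\neg\Dh\Dh p.
\]

\begin{lemma}\label{step}
Suppose that $R_0$ is weakly connected, $u,v\in R_0(y)$, $u\models\alpha$ and $v\models\beta$. Then
\[
u\in R_0(v)\subseteq\{u\}\cup R_0(u).
\]
In particular, by \eqref{height}, the $R_0$-heights satisfy $h(v)=h(u)+1$.
\end{lemma}

\begin{proof}
As $u\models\neg\Dh p$ and $v\models p\land\Dh p$, neither $u=v$ nor $uR_0v$. So $vR_0u$.
If $vR_0w$, then $wR_0u$ is excluded by $v\models\neg\Dh\Dh p$. So $w=u$ or $uR_0w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let
\[
\varphi\;=\;\Dh\Bh\bot\;\land\;\Bh\Dv\alpha\;\land\;\Bv\Dh\beta .
\]

\begin{lemma}\label{inf1}
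Every frame for $[\Kt,\K]$ in which $\varphi$ is satisfiable is infinite.
\end{lemma}

\begin{proof}
Let $h$ be $R_0$-height. If $xR_1u$, then \conf\ copies any $R_0$-path from $x$, edge by edge, to an $R_0$-path from $u$,
and \rcom\ copies any $R_0$-path from $u$ to one from $x$. So $xR_1u$ implies $h(x)=h(u)$.

Let $r\models\varphi$. We show that $R_0(r)$ contains a point of every finite height. The first conjunct gives
height $0$. Given $x\in R_0(r)$, the second conjunct gives $u$ with $xR_1u\models\alpha$, and \lcom\ gives $y$ with
$rR_1yR_0u$. The third conjunct gives $v$ with $yR_0v\models\beta$, and \rcom\ gives $x'$ with $rR_0x'R_1v$.
By Lemma~\ref{step},
\[
h(x')=h(v)=h(u)+1=h(x)+1.\qedhere
\]
\end{proof}

\begin{lemma}\label{sat1}
If $\F_1=(W_1,R_1)$ is infinitely branching, then $\varphi$ is satisfiable in $(\omega+1,>)\times\F_1$.
\end{lemma}

\begin{proof}
Given any function $e\colon W_1\to\omega$, make $p$ true at $(n,y)$ iff $n\ge e(y)$. Then
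\begin{equation}\label{markers}
(n,y)\models\alpha\iff n=e(y),\qquad\quad (n,y)\models\beta\iff n=e(y)+1.
\end{equation}
Choose $s$ with $R_1(s)$ infinite, and choose $e$ so that it maps $R_1(s)$ onto $\omega$. Then all three conjuncts hold at
$(\omega,s)$: we have $(0,s)\models\Bh\bot$; each $(n,s)$ with $n<\omega$ has a successor $(n,y)$ with $e(y)=n$; and each
$(\omega,y)$ has the successor $(e(y)+1,y)$.
\end{proof}

Lemmas~\ref{inf1} and~\ref{sat1} together give the theorem.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t2}]
We climb in the same way, but measure height by the alternations of a new variable $t$. Put
\[
\Dt\chi=\Dh\bigl(\neg t\land\Dh(t\land\chi)\bigr).
\]
In any model, $\Dt$ is the diamond of the relation $S$ defined by
\[
wSw'\iff w'\models t\ \text{ and }\ wR_0zR_0w'\text{ for some }z\models\neg t .
\]
Let $\varphi^\bullet$ be the conjunction of
\begin{align}
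&\Bh\bigl((t\to\Bv t)\land(\neg t\to\Bv\neg t)\bigr),\label{tick}\\
&\Dh(t\land\neg\Dt\top),\label{zero}\\
&\Bh\bigl(t\to\Dv(p\land\neg\Dt p)\bigr),\label{low}\\
&\Bv\Dh(t\land\Dt p\land\neg\Dt\Dt p).\label{high}
\end{align}

\begin{lemma}\label{inf2}
Every frame for $[\Kft,\K]$ in which $\varphi^\bullet$ is satisfiable is infinite.
\end{lemma}

\begin{proof}
Let $r\models\varphi^\bullet$, and let $h$ be $S$-height. We need two observations.

\smallskip
(a) \emph{If $rR_0xR_1u$, then $x$ and $u$ agree on $t$, and $h(x)=h(u)$.}
Copying an $R_0$-path from $x$ by \conf, or one from $u$ by \rcom, gives paths $x=x_0R_0x_1R_0\dots$ and
$u=u_0R_0u_1R_0\dots$ with $x_iR_1u_i$ for all $i$. By transitivity $x_i\in R_0(r)$, so $x_i$ and $u_i$ agree on $t$ by
\eqref{tick}. Hence $S$-paths are copied to $S$-paths.

\smallskip
(b) \emph{If $u,w\in R_0(y)$ and $u\models t$, then $wSu$ or $S(w)\subseteq S(u)$.}
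Suppose that $wSu$ fails, and let $z$ witness $wSw'$. Then $z\in R_0(y)$ by transitivity, $z\ne u$ as $z\models\neg t$,
and $zR_0u$ would give $wSu$. So $uR_0z$ by weak connectedness, and hence $uSw'$.

\smallskip
We show that $R_0(r)$ contains a $t$-point of every finite height. Formula \eqref{zero} gives height~$0$.
Given a $t$-point $x\in R_0(r)$, apply \eqref{low}, \lcom, \eqref{high} and \rcom\ in turn to get $u,y,v,x'$ with
\[
xR_1u\models p\land\neg\Dt p,\qquad rR_1yR_0u,\qquad
yR_0v\models t\land\Dt p\land\neg\Dt\Dt p,\qquad rR_0x'R_1v.
\]
By (a), both $u$ and $x'$ satisfy $t$. As $\Dt p$ holds at $v$ but not at $u$, we have $S(v)\not\subseteq S(u)$, so $vSu$ by (b).
Each $w\in S(v)$ lies in $R_0(y)$, and $wSu$ is excluded by $v\models\neg\Dt\Dt p$, so $h(w)\le h(u)$ by (b).
Now \eqref{height} and (a) give $h(x')=h(v)=h(u)+1=h(x)+1$.
\end{proof}

\begin{lemma}\label{sat2}
If $\F_0=(W_0,R_0)$ is transitive and contains an $(\omega+1,>)$-type chain, and $\F_1=(W_1,R_1)$ is infinitely branching,
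then $\varphi^\bullet$ is satisfiable in $\F_0\times\F_1$.
\end{lemma}

\begin{proof}
Let $x_n$ $(n\le\omega)$ be the chain, and define the \emph{level} of $x\in W_0$ by
\[
\ell(x)=\sup\{n<\omega: x=x_n\text{ or }xR_0x_n\}\le\omega .
\]
Then $\ell(x_n)=n$. By transitivity, levels do not increase along $R_0$, and $\ell(x)>n$ implies $xR_0x_n$.
Choose $s\in W_1$ and $e\colon W_1\to\omega$ mapping $R_1(s)$ onto $\omega$, and put
\[
(x,y)\models t\iff \ell(x)\text{ is finite and even},\qquad (x,y)\models p\iff \ell(x)=2e(y).
\]
Suppose $\ell(x)=2k<\omega$. An $S$-step from $(x,y)$ fixes $y$ and passes through an odd level, so it ends at a level
$2j$ with $j<k$. Each of these levels is reached, since $xR_0x_{2j+1}R_0x_{2j}$. Thus at $(x,y)$,
\[
\Dt\top\text{ holds iff }k>0,\qquad \Dt p\text{ holds iff }k>e(y),\qquad \Dt\Dt p\text{ holds iff }k>e(y)+1.
\]
Now evaluate $\varphi^\bullet$ at $(x_\omega,s)$. Formula \eqref{tick} holds because $t$ depends only on the first coordinate,
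and $(x_0,s)$ witnesses \eqref{zero}. For \eqref{low}, move from $(x,s)$ with $\ell(x)=2k$ to $(x,y)$ with $y\in R_1(s)$ and $e(y)=k$.
For \eqref{high}, move from $(x_\omega,y)$ to $(x_{2e(y)+2},y)$.
\end{proof}

The frame $\F_0$ in the theorem is transitive, because $\F_0\times\F_1$ validates $[\Kft,\K]$.
So Lemmas~\ref{inf2} and~\ref{sat2} apply, and the theorem follows.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{t3}]
We return to the markers $\alpha$ and $\beta$. Let
\[
\psi\;=\;\Dh(\alpha\land\neg\Dv\beta)\;\land\;
\Bv^+\Dh\bigl(\beta\land\neg\Dv\beta\land\Dv(\alpha\land\Dv\beta)\bigr).
\]

\begin{lemma}\label{inf3}
Every frame for $[\Kt,\Kp]^{\mathit{lcom}}$ in which $\psi$ is satisfiable is infinite.
\end{lemma}

\begin{proof}
Let $r\models\psi$. By pseudo-transitivity, the set $Y=\{r\}\cup R_1(r)$ is closed under $R_1$-successors. Let $U$ be the set of
$\alpha$-points that have an $R_0$-predecessor in $Y$. We define an injection $f\colon U\to U$ that is not onto.

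Given $u\in U$, choose $y\in Y$ with $yR_0u$. By the second conjunct of $\psi$, we can choose $v$ and $f(u)$ with
\[
yR_0vR_1f(u),\qquad v\models\beta\land\neg\Dv\beta,\qquad f(u)\models\alpha\land\Dv\beta .
\]
By \lcom\ and the closure of $Y$, we have $f(u)\in U$.

We can recover $u$ from $f(u)$. First, $f(u)$ has an $R_1$-successor $w\models\beta$. For any such $w$,
pseudo-transitivity gives $w=v$ or $vR_1w$, and $v\models\neg\Dv\beta$ excludes the latter. So $v$ is the unique $\beta$-point
in $R_1(f(u))$. Second, by Lemma~\ref{step} and $u\models\neg\Dh p$, the point $u$ is the unique $p$-point in $R_0(v)$.
Thus $f$ is injective. All its values satisfy $\Dv\beta$, whereas the first conjunct of $\psi$ gives a point of $U$ that does not.
\end{proof}

\begin{lemma}\label{sat3}
Some model based on $(\omega+1,>)\times(\omega,\ne)$ satisfies $\psi$.
\end{lemma}

\begin{proof}
Take $e(m)=m$ in \eqref{markers}. The $\alpha$-points are then the points $(m,m)$, and the $\beta$-points are the points
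$(m+1,m)$. At $(\omega,0)$, the first conjunct is witnessed by $(0,0)$. For the second, move from $(\omega,m)$ to $(m+1,m)$.
No other $\beta$-point has this first coordinate, so $\neg\Dv\beta$ holds there, and the successor $(m+1,m+1)$
satisfies $\alpha\land\Dv\beta$.
\end{proof}

Lemmas~\ref{inf3} and~\ref{sat3} complete the proof.
\end{proof}

\section{Discussion and open problems}\label{disc}

(I) The proofs differ from those of \cite{Kurucz} as follows.
\begin{itemize}
\item
For Theorem~\ref{t1}, the original proof builds three sequences subject to four invariants, and then separates their points by a
second induction. Its formula consists of an initial condition and two implications, each of which triggers the other.
The last two conjuncts of $\varphi$ are unconditional, so the step applies to every point of $R_0(r)$. What remains is one
induction, whose hypothesis concerns a single point. The subformula $\Dh p\land\neg\Dh\Dh p$ of $\beta$ comes from
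\cite{Kurucz}, and Lemma~\ref{step} isolates the way weak connectedness is used there.
\item
For Theorem~\ref{t2}, the original proof defines a modality by cases on $t$. Three claims establish transitivity and versions of
weak connectedness, \lcom, \rcom\ and \conf\ for its relation, and the first construction is then rerun for that relation.
Our $\Dt$ has no cases, and the climbing is done with $R_0$ and $R_1$ themselves. The relation $S$ serves only to measure
height, for which (a) and (b) suffice.
\item
For Theorem~\ref{t3}, the original proof uses two variables, again builds three sequences with four invariants, and separates the
points by a second induction over a recursively defined family of formulas. Here one variable suffices, and the map $f$
replaces the sequences, the family of formulas and both inductions.
\end{itemize}

(II) Can $\Kft$ be weakened to $\Kt$ in Theorem~\ref{t2}, if $\F_0$ is still assumed to be transitive? This would give a
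common generalisation of Theorems~\ref{t1} and~\ref{t2}. Our proof does not show it, since both (a) and (b) use
transitivity of the frame in which $\varphi^\bullet$ is satisfied.

\smallskip
(III) Kurucz \cite{Kurucz} asks about the fmp for two $\Kft$-modalities subject to \lcom\ and \rcom\ only. Our method does not
answer this question: without \conf, height can drop along $R_1$.

\end{document}
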